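# Multi-Armed Bandits for Multi-User Edge Computing in Dynamic Networks: Square-Root Regret with User-Dependent Rewards and No Collision Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several devices offload tasks to a common pool of edge servers. The quality of a server differs between devices and changes over time. Tasks sent to the same server in the same round are lost, and a device cannot tell such a loss from a missed deadline. We ask whether the devices can learn the best assignment at the rate of a central controller, without a communication channel. The obstacle is that a device with no rewards receives no information, yet can block the others. We prove that the answer is yes if devices may stay idle, and no otherwise. For arbitrary rewards, $M$ devices with a short common random seed achieve regret $O(M^4S^2\sqrt T\log^9T)$ on $S$ servers over $T$ rounds. For piece-wise stationary rewards and costs with $\Upsilon$ segments, and energy budgets proportional to $T$, they achieve dynamic regret of order $\sqrt{\Upsilon T\log^3T}$ without common randomness. For fixed $M$ and $S$, both rates are optimal up to logarithmic factors.

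## I. Introduction

Edge computing lets a mobile device hand a task to a nearby server. The device must find a good server by trial, while link qualities and server loads change. Ghoorchian and Maghsudi [1] model this as a multi-armed bandit (MAB) problem with an energy budget, in which the reward indicates whether a deadline was met. Their aim is distributed server selection, but only one device learns. The other devices appear as background traffic.

When all devices learn, two features of that model become obstacles. First, rewards depend on the user, since each user has its own route to each server. Second, a missed deadline does not reveal whether another user caused it. A user whose rewards vanish is therefore *deaf*: nothing that the others do changes its observations. It cannot be told to leave a server that someone else needs. In a dynamic network any user may become deaf at any time, so no fixed leader can learn or decide for the rest.

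We study this problem in the standard collision model, and show that the centralized rate in $T$ is still attainable.

### A. Related Works

Multi-player bandits are surveyed in [2]. Deliberate collisions were used to send information in [3]. For stationary rewards that are common to all players, [4] and [5] dispense with collision sensing.

For arbitrary common rewards, [6] obtains regret $\tilde O(T^{2/3})$ with sensing. Bubeck, Li, Peres and Sellke [7] obtain $\tilde O(\sqrt T)$ for two players with sensing, and $\tilde O(T^{1-1/(2M)})$ without it. The bounds of [8] depend on how long the rewards can stay at zero. The closest work is that of Gan [9], who obtains square-root regret with neither sensing nor shared randomness. There, the regret incurred while a message is delayed is charged to the positive rewards available during the delay. We use this principle too. It does not suffice here, because one user may lose reward while another hears nothing.

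User-dependent rewards are studied in [10] and [11], for stationary problems in which collisions can be recognized, and in [12] for stochastic edge offloading. We know of no earlier sublinear regret bound for arbitrary user-dependent rewards without sensing. Non-stationary bandits with budgets are studied for one learner in [13].

We borrow several tools: learning with a barrier regularizer [14], turning reward estimates into exploration probabilities [15], and leases, which are permissions that lapse unless renewed [16]. Negative regret is used to pay for exploration in [17], and subroutines on dyadic intervals look for local improvements in [18]. Here, negative regret pays for communication.

### B. Our Contribution

- We prove $\tilde O(\sqrt T)$ regret for arbitrary user-dependent rewards without collision sensing, with polynomial dependence on $M$ and $S$ (Theorem 1).
- We prove $\tilde O(\sqrt{\Upsilon T})$ dynamic regret for piece-wise stationary rewards and costs under individual energy budgets (Theorem 2). No lower bound on the means, the gaps or the sizes of the changes is needed.
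- We show that the option to stay idle is necessary for both results (Proposition 1).

The following heuristic explains the main difficulty. With our signaling method, $k$ changes of the joint policy cost about $\sqrt{kT}$. A learner limited to $k$ switches has regret about $T/k$ [19]. Balancing the two gives only $T^{2/3}$. We avoid this balance by showing that rewards which force many changes must contain trends at some time scale. The users bet on these trends, and the winnings cover the cost of the changes.

### C. Organization

Section II gives the model, and Section III develops the signaling tools. Section IV presents two policies, which Section V analyzes. Section VI concludes. The proofs are in Section VII.

## II. System Model

There are $M\ge2$ users, $S$ servers and rounds $t=1,\dots,T$. A *link* is a pair $e=(j,i)$ of a user and a server. When $e$ and $j$ appear in one formula, $j$ is the user of $e$.

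In each round, every user offloads to one server or stays idle. A user on link $e$ pays an energy cost $c_{e,t}\in[0,1]$. It receives $r_{e,t}\in[0,1]$ if it is alone on the server, and $0$ otherwise. It observes only what it receives and pays. An idle user receives, pays and observes nothing. The users know $M,S,T$, their own indices and the round number. Their total reward is $G$.

Let $Q$ be the set of nonnegative $M\times S$ matrices whose row and column sums are at most $1$. Its vertices are the matchings of users to servers, so each $p\in Q$ is the mean of a random matching. We write $p_j$ for row $j$ of $p$, and $H=\lceil\log_2T\rceil$ with $T\ge2$. The notation $O(\cdot)$ hides only absolute constants.

We consider two kinds of network.

**Assumption 1 (arbitrary network).** The rewards are arbitrary and fixed before the first round. There is no budget. The users share random variables that are independent of the rewards. The regret is
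$$R_T=\max_{u\in Q}\sum_t\langle u,r_t\rangle-\mathbb E[G].$$

**Assumption 2 (piece-wise stationary network).** The pairs $(r_t,c_t)$ are independent across rounds. Their means $(\mu_t,\eta_t)$ are constant on each of at most $\Upsilon$ unknown intervals, called *segments*. No user may spend more than $B$, where $0<B\le T$. The users know $\Upsilon$ and $B$, and share no randomness. The regret is
$$R_T=\sum_t\max\Big\{\langle q,\mu_t\rangle:\ q\in Q,\ \langle q_j,\eta_{j,t}\rangle\le B/T\ \text{ for all }j\Big\}-\mathbb E[G].$$

For $B=T$, this Oracle plays the best matching in every round. For $\Upsilon=1$, it earns at least as much as any centralized policy that respects the budgets. It differs from the best-ratio Oracle of [1] in spending energy evenly. Against an Oracle that may move energy between segments, even one user has linear regret [13].

In both settings, a user replaces each observation $v$ by a private Bernoulli variable of mean $v$. This preserves all means, so we may assume that rewards and observed costs are binary. A user *succeeds* when it observes reward $1$. Round $t$ is *live* for user $j$ if $r_{(j,i),t}=1$ for some server $i$.

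## III. Signaling without Collision Sensing

We first show why the idle action is part of the model.

**Proposition 1.** If every user must offload in every round, then every policy has regret at least $T/S$ on some instance with constant rewards and zero costs.

*Proof.* See Appendix A.

### A. Polls

Consider a statement that is a conjunction of conditions, each of which one user can check. A *poll* of the statement takes one round and has a designated listener and server. The listener checks its own condition and offloads to the server. Any other user whose condition fails offloads to the same server. The rest stay idle.

If the listener's own condition holds and it succeeds, the statement is *proved*. A false statement is never proved. A true statement is proved whenever the listener's reward on that server is $1$.

A *bit poll* has the statement "this bit of that user's string equals $v$", where $v\in\{0,1\}$. Bit polls let a listener read the strings of the other users without error. In particular, a deaf user can still be read.

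### B. Switching between Two Plans

The next subroutine runs on a subset $\mathcal T$ of an interval $J$ of rounds. Each user holds a private string that is fixed before $J$. Together, the strings determine whether the switch *fires*.

A *plan* gives every user an action in each round of $\mathcal T$. Each user knows its action under plan 0. It can compute its action under plan 1 once it knows all the strings. Some rounds are *clean*, and in these rounds neither plan has a collision. The *value* of a plan is the reward it would collect in the clean rounds. The *correct* plan is plan 1 if the switch fires, and plan 0 otherwise.

Let $N\le T$ bound the number of bit polls, counted over all listeners, and put $A=16MSHN$. The subroutine has a parameter $x>0$, called its *price*. If $x<A/M$, all users stay idle. Otherwise, in each round of $\mathcal T$ the shared randomness independently selects a uniform server $i_t$, a uniform $U'_t\in(0,1)$, and the type of the round. Each bit poll is run on $i_t$ with probability $8SH/x$. In the remaining rounds, called *data rounds*, the users act as follows.

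- Suppose that user $j$ finished reading in round $s_j<t$ and found that the switch fires. It offloads to $i_t$ if $U'_t\le x/(t-s_j)$, and follows plan 1 otherwise.
- Any other user $j$ follows plan 0 if $U'_t\le x/(t-\tau'_j)$, and stays idle otherwise. Here $\tau'_j$ is the last data round $s$ in which it succeeded on $i_s$. Initially, $\tau'_j$ is the round before $J$.

The second rule is a *harmonic lease*: a user without news withdraws gradually.

**Proposition 2.** Let $T\ge16$. Fix the rewards, the strings, the set $\mathcal T$, the plans and the clean rounds. The expected reward on $\mathcal T$ is at least the value of the correct plan minus
$$\min\{M,A/x\}\,|J|+2M^2Hx\,\mathbf 1\{\text{the switch fires}\}.$$

*Proof.* See Appendix B.

## IV. Solutions based on Multi-Armed Bandits

### A. Arbitrary Rewards

Set
$$n=\lceil\sqrt T\rceil,\qquad d=640M^2H^4n,\qquad \xi=\frac1{4096H^3d}.$$
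We assume that $\sqrt T\ge CM^3S^2H^9$ for a large absolute constant $C$. Otherwise, the bound of Theorem 1 holds even if all users stay idle.

*Geometry.* Let $\ell_1(p),\dots,\ell_\nu(p)$ be the slacks of the $\nu=MS+M+S$ inequalities that define $Q$. Put
$$\Psi(p)=-\sum_k\ln\ell_k(p),\qquad \Phi(Y)=\max_{p\in Q}\{\langle p,Y\rangle-\Psi(p)/\xi\},$$
and let $\pi(Y)$ be the maximizer. Define $\langle g,g'\rangle_p=g^\top\nabla^2\Psi(p)^{-1}g'$, with norm $\|\cdot\|_p$. For $g\neq0$, let $w_p(g)=\nabla^2\Psi(p)^{-1}g/\|g\|_p$.

*Blocks.* A block of level $h\in\{0,\dots,H\}$ is an interval $\{k2^h+1,\dots,(k+1)2^h\}\subseteq[1,2^H]$. If $h\ge1$, the first and second halves of a block $I$ are $I'$ and $I''$.

*Counters and posts.* User $j$ keeps row $j$ of an integer matrix $X$, initially zero. Its value at the start of round $t$ is $X_t$. At the end of a round, a user may *post* a matrix $Y$, which means that it stores $Y$ together with the round number. User 1 posts $Y=0$ in round $0$. The *record* of a user consists of its row of $X$ and its latest post.

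The latest post of any user is *in force*. The rounds during which one post is in force form an *epoch*. If the post in force in round $t$ is $Y$, we write $p_t=\pi(Y)$, and $\sigma_t$ for the round in which it was made.

*Leases.* User $j$ holds a copy $Y^j$ of some post, last confirmed in round $\tau_j$. Initially it holds the first post, with $\tau_j=0$. Define
$$a_{j,t}=\min\Big\{1,\frac n{t-\tau_j}\Big\},\qquad b_t=\min\Big\{1,\frac n{t-\sigma_t}\Big\}.$$

*Polls.* For each listener and each level, the following polls refer to the current block $I$ of that level:

- the bit polls on the other users' records at the start of $I$;
- *calm*: nobody has posted since $I$ began;
- *quiet*: since $I$ began, nobody has posted and nobody has taken more than $4HMn$ samples.

Samples are defined in step 2 below. The counters never exceed $T^4$, so a record has $O(MSH)$ bits. The total number of polls is therefore $N=O(M^3SH^2)$. The same $N$ is a valid bound for the switches in step 3.

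**Algorithm 1. HLMB: Harmonic Leases and Momentum Bets.**

In each round, the shared randomness independently selects a uniform server $i_t$, a uniform $U_t\in(0,1)$, a matching $\Pi_t(q)$ of mean $q$ for every $q\in Q$, and the type of the round. Each poll has probability $8SH/n$. The remaining probability is split equally among *lanes* $0,\dots,H$, so each lane has probability $\alpha\ge1/(4H)$.

User $j$ *follows* $q$ by taking its action in $\Pi_t(q)$ if $U_t\le a_{j,t}$, and staying idle otherwise.

1. **Poll.** The poll is run on $i_t$. Suppose that its listener $j$ has already read all the records of the start of $I$. Let $X'$ be the counters and $Y$ the latest post in these records.
   - If $j$ proves *calm*, it copies $Y$ and sets $\tau_j=t$.
   - If $j$ proves *quiet* and $\|X'-Y\|_{\pi(Y)}\ge d$, it posts $X'$, copies this post and sets $\tau_j=t$.
2. **Lane 0.** A user whose own latest post was made in round $s$ offloads to $i_t$ if $U_t\le n/(t-s)$. Every other user $j$ follows $p=\pi(Y^j)$. If it thereby succeeds on $i_t$, it takes a *sample*. It adds $1/(a_{j,t}\max\{p_e,T^{-2}\})$ to $X_e$, where $e=(j,i_t)$, and sets $\tau_j=t$. The increment is rounded up or down at random, without bias.
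3. **Lane $h\ge1$.** Each block $I$ of level $h$ has an independent shared threshold $\vartheta_I$, uniform on $(0,d_h]$, where $d_h=4dH/(H+1-h)$. In the lane's rounds in $I'$, user $j$ follows $\pi(Y^j)$. On the lane's rounds in $I''$, the users run a switch with price $x_I=\vartheta_I/(4M^2H^2)$.
   - A user's string consists of its records at the starts of $I'$ and $I''$. The strings determine the increment $D$ of $X$ over $I'$, and the post $Y$ in force at the start of $I''$. Let $p=\pi(Y)$.
   - The switch fires if $Y$ was posted before $I$ began and $\|D\|_p\ge\vartheta_I$.
   - Under plan 0, user $j$ follows $\pi(Y^j)$. Under plan 1, it follows $p+w_p(D)$ whenever its copy is the post $Y$, and follows $\pi(Y^j)$ otherwise.

Steps 1 and 2 form a learner that changes its policy rarely. Step 3 bets that the trend of the first half of a block will continue in the second half. Observations from step 3 are never used in steps 1 and 2.

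### B. Piece-wise Stationary Rewards and Costs with Budgets

Set $\beta=B/T$ and
$$\Gamma=\sqrt{M^3S^3\Upsilon TH^3},\qquad m=\Big\lceil\sqrt{MT/(S\Upsilon H)}\Big\rceil,\qquad \Lambda=8H,$$
$$\gamma=2\Lambda/m,\qquad \beta'=\beta-C_1\Gamma/T.$$
The absolute constant $C_1$ is fixed in Appendix H. We assume that $\Gamma\le B/C_0$ for a large absolute constant $C_0\ge2C_1$, so that $\beta'\ge\beta/2$. Otherwise, the bound of Theorem 2 holds even if all users stay idle.

Each user keeps estimates $\hat\mu_e$ and $\hat\eta_e$ for its links, initially zero. They will always be fractions with denominator at most $T$. They form the user's record, which has $O(SH)$ bits. Together, the records determine
$$p=\arg\max\Big\{\langle q,\hat\mu\rangle+\gamma\sum_e\ln q_e:\ q\in Q,\ \langle q_j,\hat\eta_j\rangle\le\beta'\ \text{ for all }j\Big\}.\tag{1}$$

Let $k_e=\lfloor mp_e\rfloor$. By König's theorem, a bipartite multigraph of maximum degree at most $m$ is a union of $m$ matchings. Hence there is a sequence of $m$ matchings that uses each link $e$ exactly $k_e$ times. We fix one such sequence and call it the *schedule*.

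A *pass* consists of $m$ rounds in which the *informed* users follow the schedule and the others stay idle. Initially, nobody is informed.

**Algorithm 2. BLLE: Budget-Limited Lazy Estimation.**

Time is divided into frames with the following steps. A user with less than one unit of budget left stays idle.

1. Every bit poll on the records is run for every listener on every server.
2. For every listener, server and $h\in\{0,\dots,H\}$, the users poll the statement "each record has been the same in the last $2^h$ frames, including this one". A listener that proves it, and has read every bit during those frames, becomes informed.
3. Each link is used once while all other users stay idle. Pass 0 follows. The observations made in this step are the *samples*.
4. For each estimate $\hat v$, let $\bar v_k$ be the mean of its last $k$ samples. Only samples taken since its last revision count. If $|\sqrt{\bar v_k}-\sqrt{\hat v}|>4\sqrt{\Lambda/k}$ for some $k$, the estimate is *revised* to $\bar v_k$, with effect from the next frame.
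5. Passes $1,\dots,S$ follow, except that a user that has just revised an estimate occupies server $i$ throughout pass $i$. An informed user remains informed for the next frame exactly when it made no revision and, for some $i$, succeeded on server $i$ in pass $i$.

## V. Analysis of HLMB and BLLE

We begin with standard properties of the barrier.

**Lemma 1.** Let $p=\pi(Y)$.

(a) $\|g\|_p\le\sum_ep_e|g_e|$. For $g\neq0$, the matrix $p+w_p(g)$ lies in $Q$ and is entrywise at most $2p$.

(b) If $\xi\|g\|_p\le1/2$, then $\pi(Y+g)\le2p$ and $\Phi(Y+g)\le\Phi(Y)+\langle p,g\rangle+2\xi\|g\|_p^2$.

(c) If $Y\ge0$, then $1/p_e\le\nu+\xi\|Y\|_1$ for every $e$.

*Proof.* See Appendix C.

Let $\mathcal E$ be the following event. For every poll of step 1 of HLMB, every interval with at least $n$ live rounds for the listener contains a round in which that poll is run on a server where the listener's reward is $1$. Each live round has this property with probability at least $8H/n$, independently. Hence $\mathbb P(\mathcal E^c)\le NT^2e^{-8H}\le T^{-8}$.

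**Lemma 2.** On $\mathcal E$, every epoch $[s,s']$, with post $Y$ and $p=\pi(Y)$, satisfies the following.

(a) $\|X_t-Y\|_p\le2d$ for $s\le t\le s'+1$.

(b) If the epoch ends with a post, then $\|X_{s'+1}-X_s\|_p\ge d/2$.

(c) For each user $j$, the sum of $\min\{1,b_t/a_{j,t}\}$ over its live rounds in the epoch is at most $5H^2n$.

*Proof.* See Appendix D.

By part (b), each post requires a large movement of the counters. The next lemma shows that the bets profit from any such movement.

**Lemma 3.** Let $g_s,\dots,g_{2^H}$ be vectors in an inner product space. For each block $I\subseteq[s,2^H]$, let $h(I)$ be its level and $D_I=\sum_{t\in I}g_t$. Put $Z=\sum_I\|D_I\|^2$. Then
$$\sum_{I:\,h(I)\ge1}2\big(H+1-h(I)\big)\langle D_{I'},D_{I''}\rangle\ \ge\ Z-(H+1)\sum_t\|g_t\|^2,\qquad Z\ge\frac1H\Big\|\sum_tg_t\Big\|^2.$$

*Proof.* See Appendix E.

**Theorem 1.** Under Assumption 1, HLMB satisfies
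$$R_T=O\big(M^4S^2\sqrt T\,\log^9T\big).$$

*Proof.* See Appendix F.

We turn to BLLE. A frame is *steady* if it is complete, lies in one segment and contains no revision. A *run* is a maximal sequence of consecutive steady frames in one segment. In a steady frame, let $n_e$ be the number of samples of link $e$, and define
$$\Delta_e=(\sqrt{\mu_e}-\sqrt{\hat\mu_e})^2+(\sqrt{\eta_e}-\sqrt{\hat\eta_e})^2,\qquad W_j=\sum_i\mu_{(j,i)}.$$
User $j$ is *strong* if $\sum_ik_{(j,i)}\mu_{(j,i)}\ge\Lambda$.

**Lemma 4.** Run BLLE without stopping users whose budgets are exhausted. With probability at least $1-1/T$, the following hold.

(a) The numbers of unsteady frames and of runs are $O(MS\Upsilon H)$.

(b) The sum of $\sum_en_e\Delta_e$ over the steady frames is $O(MS\Upsilon H^2)$.

(c) In each run, a strong user $j$ is uninformed during the passes of at most $3\Lambda/W_j$ frames.

*Proof.* See Appendix G.

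**Theorem 2.** Under Assumption 2, BLLE never exceeds a budget and satisfies
$$R_T=O\Big((T/B)^2\,M^{5/2}S^{3/2}\sqrt{\Upsilon T\log^3T}\Big).$$

*Proof.* See Appendix H.

**Remark 1 (Optimality).** For $2\le S\le T$, one user facing stationary Bernoulli rewards has worst-case regret $\Omega(\sqrt{ST})$ [20]. Give the other users zero reward, and set all costs to zero. Using this construction independently on each segment gives $\Omega(\sqrt{S\Upsilon T})$ for $T\ge S\Upsilon$. Thus the dependence on $T$ and $\Upsilon$ is optimal up to logarithms. We do not claim optimality in $M$, $S$ or $T/B$.

**Remark 2 (Size of the Seed).** Newman's argument [21] reduces the shared randomness in Theorem 1 to $O(\log(MST))$ bits. Draw $MST^3$ independent copies of the shared variables. Apply Hoeffding's inequality and a union bound over the $2^{MST}$ binary reward tables. For some outcome of the draw, a uniform choice from the list loses at most $M$ more on every table. That list can be public, and only the index must be shared.

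**Remark 3 (Computation and Parameters).** Each post or revision requires one convex program over $Q$, and each distribution that is played requires one decomposition into matchings. We assume that the users compute these exactly and break ties alike. Like the window length in [1], the frame length of BLLE is tuned with $\Upsilon$. The constants are chosen for the proofs, and we make no claim about practical horizons.

## VI. Conclusion

User-dependent rewards and the absence of collision sensing do not change the square-root regret rate, provided that users may stay idle. Leases remove deaf users without contacting them. In a piece-wise stationary network, few messages are needed. In an arbitrary network, the trends that force messages also pay for them. It remains open whether Theorem 1 holds without a shared seed, and whether Theorem 2 holds without knowledge of $\Upsilon$.

## VII. Appendix

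### A. Proof of Proposition 1

Give every user except user 1 zero reward everywhere. The actions of user 2 then have a law that does not depend on the rewards of user 1. Some server is occupied by user 2 in at least $T/S$ rounds in expectation. Give user 1 reward $1$ on that server and $0$ elsewhere. The best assignment earns $T$, while the users earn at most $T-T/S$ in expectation. ∎

### B. Proof of Proposition 2

If $x<A/M$, the loss is at most $M|J|$. Assume that $x\ge A/M$. The polls cost at most $8MSHN|J|/x$ in expectation.

*The switch does not fire.* In a data round, every user follows plan 0 or stays idle. Consider a clean data round in which plan 0 gives user $j$ reward $1$, and put $a=\min\{1,x/(t-\tau'_j)\}$. The reward is lost with probability $1-a$, and $\tau'_j$ is reset with probability $a/S$.

The user's expected loss is therefore at most $S$ times the expected sum of $1/a-1$ over its resets. Since $1/a-1\le(t-\tau'_j)/x$, this sum is at most $|J|/x$. Including the polls, the total loss is at most $A|J|/x$.

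*The switch fires.* Let $s=\min_js_j$. We claim that every user $j$ that has not finished reading keeps $\tau'_j\le s$. Indeed, it then acts in a data round $t>s$ only if $U'_t\le x/(t-s)$. In that case the first reader occupies $i_t$, so no reset occurs.

Call a data round *disturbed* if $U'_t\le x/(t-s_j)$ for some $j$ with $s_j<t$. The expected number of such rounds is at most $Mx(1+\ln T)\le MxH$, and each costs at most $M$. In an undisturbed clean data round, every user that has finished reading collects its reward under plan 1.

It remains to count the live rounds of a user before it finishes reading. Each live round of $\mathcal T$ reveals a given bit with probability at least $8H/x$. After $\lceil x\rceil$ such rounds, some bit is unread with probability at most $Ne^{-8H}\le1/T$. These rounds therefore cost at most $M(x+2)\le M^2Hx$ in total. ∎

### C. Proof of Lemma 1

For a matrix $p'$, put $z_k=\ell_k(p')/\ell_k(p)-1$. The Euclidean norm of $z$ satisfies $|z|^2=(p'-p)^\top\nabla^2\Psi(p)(p'-p)$. This defines a norm of $p'-p$ whose dual is $\|\cdot\|_p$.

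(a) Each entry $p_e$ is a slack, so $|p'_e-p_e|\le|z|p_e$. This gives the first claim. For $p'=p+w_p(g)$ we have $|z|=1$, so $0\le\ell_k(p')\le2\ell_k(p)$ for all $k$.

(b) Let $p'=\pi(Y+g)$. Then $\nabla\Psi(p')-\nabla\Psi(p)=\xi g$. Taking the inner product with $p'-p$ gives
$$\frac{|z|^2}{1+|z|}\le\sum_k\frac{z_k^2}{1+z_k}=\xi\langle g,p'-p\rangle\le\xi\|g\|_p|z|.$$
Hence $|z|\le2\xi\|g\|_p\le1$, so $p'\le2p$. Moreover, $\Phi(Y+g)-\Phi(Y)\le\langle p',g\rangle\le\langle p,g\rangle+|z|\|g\|_p$.

(c) The identity $\nabla\Psi(p)=\xi Y$ gives $\sum_k\ell_k(q)/\ell_k(p)=\nu+\xi\langle p-q,Y\rangle$ for every $q$. Take $q$ to be the matching that consists of $e$ alone. ∎

### D. Proof of Lemma 2

*Copies and samples.* We first show that a user's copy is always the latest post made by the end of round $\tau_j$. Polls preserve this property because they never prove a false statement. Given the property, a user with an outdated copy has $\tau_j<\sigma_t$, and hence $a_{j,t}\le b_t$.

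Consider a round of lane 0. If $U_t\le b_t$, the latest poster occupies $i_t$, and there is no sample. If $U_t>b_t$, no poster interferes, and only users with a current copy act. They follow one matching, so there is at most one sample, and the user taking it has a current copy. This proves the property.

A sample changes $X$ by a matrix $g$ with $\sum_ep_{t,e}g_e\le1/a_{j,t}+1\le2+(t-\tau_j)/n$. Each sample resets $\tau_j$, so
$$\sum_{\text{samples of }j}(t-\tau_j)/n\le T/n\le n.\tag{2}$$
By Lemma 1(a), any $k$ samples in one epoch have a total increment $g$ with
$$\|g\|_p\le\sum_ep_eg_e\le2k+Mn.\tag{3}$$

*Reading.* An interval is a union of at most $2H$ disjoint blocks. If it has $4Hn$ live rounds for user $j$, one of these blocks $I$ has at least $2n$. On $\mathcal E$, the user reads all the records of the start of $I$ by its $n$-th live round in $I$. In the rest of $I$, it proves each of *calm* and *quiet* that is true throughout $I$.

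*Parts (a) and (b).* Put $K=4HMn$ and $\varepsilon=9HM^2n\le d/6$. We prove by induction over the epochs that also $\|X_s-Y\|_p\le2\varepsilon$. This holds in the first epoch.

Let $t\in[s,s']$. If there are fewer than $K$ samples in $[s,t-1]$, then (3) gives $\|X_{t+1}-Y\|_p\le3\varepsilon$.

Otherwise, take an interval of the epoch that ends at $t-1$ and contains exactly $K$ samples. Some user has at least $4Hn$ samples, and hence at least $4Hn$ live rounds, in this interval. In some block $I$ of the interval, it reads all the records and then proves *quiet*. It did not post, so the counters at the start of $I$ are within $d$ of $Y$. By (3),
$$\|X_{t+1}-Y\|_p\le d+2(K+1)+Mn\le d+\varepsilon.$$
This proves (a).

Suppose that the epoch ends with a post $Y'$. Then $Y'$ is the value of $X$ at some round of the epoch, so $d\le\|Y'-Y\|_p\le2d$. Since *quiet* was proved, $g=X_{s'+1}-Y'$ comes from at most $MK$ samples. Thus $\sum_ep_eg_e\le\varepsilon$ by (3). It follows that $\|X_{s'+1}-X_s\|_p\ge d-3\varepsilon\ge d/2$, which is (b).

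Lemma 1(b) gives $\pi(Y')\le2p$. Hence $\|g\|_{\pi(Y')}\le2\varepsilon$, which completes the induction.

*Part (c).* Let $\sigma=s-1$ and $L=4Hn$. Let $t_1<t_2<\cdots$ be the live rounds of $j$ in the epoch. For $k>L$, the user confirms its copy by a *calm* poll during $[t_{k-L},t_{k-1}]$. Therefore
$$\frac{b_{t_k}}{a_{j,t_k}}\le b_{t_k}+\frac{t_k-t_{k-L}}{t_k-\sigma}\le b_{t_k}+\ln\frac{t_k-\sigma}{t_{k-L}-\sigma}.$$
The logarithms sum to at most $L\ln T$. The first $L$ live rounds contribute at most $L$. Finally, $\sum_tb_t\le n(1+\ln T)$ over the epoch. The total is at most $(L+n)H\le5H^2n$. ∎

### E. Proof of Lemma 3

The blocks form a binary forest with at most $H$ roots. Substitute
$$2\langle D_{I'},D_{I''}\rangle=\|D_I\|^2-\|D_{I'}\|^2-\|D_{I''}\|^2.$$
A non-root block of positive level receives coefficient $1$. A root of positive level receives at least $1$, and a block of level $0$ receives at least $-H$. This proves the first inequality. The second follows by applying the Cauchy–Schwarz inequality to the roots. ∎

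### F. Proof of Theorem 1

The *base process* consists of the round types, all $U_t$ and $\Pi_t$, and everything that happens in steps 1 and 2. It determines the counters, posts, copies and the event $\mathcal E$. It is independent of the thresholds and of the randomness inside the switches. Let $\mathcal F_t$ be generated by the thresholds and the base process before round $t$.

Put $g_t=X_{t+1}-X_t$, and define
$$\hat r_{e,t}=(1-b_t/a_{j,t})^+\,r_{e,t},\qquad \tilde r_{e,t}=\min\{1,T^2p_{t,e}\}\,\hat r_{e,t}.$$
By Appendix D, a sample requires $b_t<U_t\le a_{j,t}$. Given $\mathcal F_t$, link $e$ is therefore sampled with probability $(\alpha/S)a_{j,t}p_{t,e}\hat r_{e,t}$. Hence
$$\mathbb E[g_t\mid\mathcal F_t]=(\alpha/S)\,\tilde r_t.\tag{4}$$

*Step 1: the users' reward.* For $h\ge1$, let $I$ be the block of level $h$ that contains $t$. Put $q_{h,t}=p_t+w_{p_t}(D)$ if $t\in I''$, the switch of $I$ fires, and no post has been made since $I''$ began. In all other cases, and for $h=0$, put $q_{h,t}=p_t$. Then $q_{h,t}$ is $\mathcal F_t$-measurable and at most $2p_t$.

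Call round $t$ clean if $U_t>b_t$. In a clean round, each plan uses only users with a current copy, so it has no collision. The correct plan in lane $h$ uses $\Pi_t(q_{h,t})$. Condition on the base process and the thresholds, apply Proposition 2 to every switch, and take expectations. This gives
$$\mathbb E[G]\ge\mathbb E\Big[\alpha\sum_{t,h,e}q_{h,t,e}\,a_{j,t}\hat r_{e,t}-\Theta_0-\Theta_1\Big],$$
where, with sums over the blocks of positive level,
$$\Theta_0=\sum_I\min\{M,A/x_I\}\,|I''\cap[1,T]|,\qquad \Theta_1=\sum_I2M^2Hx_I\,\mathbf 1\{I\text{ fires}\}.$$

Since $4d\le d_h\le T$, integration over $\vartheta_I$ gives
$$\mathbb E\min\{M,A/x_I\}\le\frac{4M^2H^2A\,(1+\ln T)}{4d}.$$
Thus $\mathbb E[\Theta_0]\le AM^2H^4T/d\le An$.

Next, use $a\hat r\ge\tilde r-(1-a)\hat r$. The sampling probability and (2) give
$$\mathbb E\Big[\alpha\sum_{t,e}p_{t,e}(1-a_{j,t})\hat r_{e,t}\Big]=S\,\mathbb E\sum_{\text{samples}}\Big(\frac1{a_{j,t}}-1\Big)\le SMn.$$
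So replacing $a\hat r$ by $\tilde r$ costs at most $2(H+1)SMn$.

Finally, $(H+1)\alpha=1-8SHN/n$. Using (4), we obtain
$$\mathbb E[G]\ge\mathbb E\Big[\frac S\alpha\sum_t\langle p_t,g_t\rangle+\Omega\Big]-O(An),\tag{5}$$
where $\Omega$ is the conditional mean, given the base process, of
$$S\sum_{t,h}\langle q_{h,t}-p_t,g_t\rangle-\Theta_1.$$
Thus $\Omega$ is the net gain of the bets.

*Step 2: the comparator's reward.* Fix $u\in Q$. By (4), $\mathbb E\|X_{T+1}\|_1\le MT$. Every post is entrywise at most $X_{T+1}$, so Lemma 1(c) gives $\mathbb E[1/p_{t,e}]\le\nu+\xi MT\le T$. Hence $\mathbb P(p_{t,e}<T^{-2})\le1/T$, and $\mathbb E\sum_t\langle u,\hat r_t-\tilde r_t\rangle\le M$. Therefore
$$\sum_t\langle u,r_t\rangle\le\mathbb E\Big[\sum_t\langle u,r_t-\hat r_t\rangle+\frac S\alpha\Big(1-\frac1T\Big)\langle u,X_{T+1}\rangle\Big]+2M.\tag{6}$$

By (5) and (6), the regret against $u$ is at most $\mathbb E[\Xi-\Omega]+O(An)$, where
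$$\Xi=\sum_t\langle u,r_t-\hat r_t\rangle+\frac S\alpha\Big[\Big(1-\frac1T\Big)\langle u,X_{T+1}\rangle-\sum_t\langle p_t,g_t\rangle\Big].$$
Since $\|X_{T+1}\|_1\le T^4$, we always have $\Xi-\Omega=O(T^7)$. The event $\mathcal E^c$ thus contributes $O(1)$. From now on we work on $\mathcal E$. Let $V$ be the number of posts made after round $0$.

*Step 3: the cost of an epoch.* Consider an epoch $[s,s']$ with post $Y$ and $p=\pi(Y)$. Bound $\Phi(X_{s'+1})$ from above by Lemmas 1(b) and 2(a). By convexity, $\Phi(X_s)\ge\Phi(Y)+\langle p,X_s-Y\rangle$. Hence
$$\Phi(X_{s'+1})-\Phi(X_s)\le\langle p,X_{s'+1}-X_s\rangle+8\xi d^2.$$

Every slack of $(1-1/T)u+\pi(0)/T$ is at least $1/T$ times the corresponding slack of $\pi(0)$. Consequently,
$$\Phi(X_{T+1})-\Phi(0)\ge(1-1/T)\langle u,X_{T+1}\rangle-\nu H/\xi.$$

Sum over the epochs, and use Lemma 2(c) and $1/\alpha\le4H$. The choices of $d$ and $\xi$ give
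$$\Xi\le\frac{4S\nu H^2}\xi+(V+1)\big(5MH^2n+32SH\xi d^2\big)\le\frac{4S\nu H^2}\xi+(V+1)\frac{Sd}{64H^2}.\tag{7}$$

*Step 4: the gain of an epoch.* For each epoch, apply Lemma 3 with $\langle\cdot,\cdot\rangle_p$ to its increments $g_t$, extended by zeros after the epoch ends. Let $Z$ now denote the sum of the resulting values over all epochs. By Lemma 2(b), $Z\ge Vd^2/(4H)$.

Consider a block $I$ of level $h$ such that $I'$ and the first round of $I''$ lie in one epoch. No other block can fire, and in Lemma 3 every other block has $D_{I''}=0$. By Lemma 2(a), $\|D_{I'}\|_p\le4d\le d_h$. So the switch fires with conditional probability $\|D_{I'}\|_p/d_h$. Its mean gain is
$$S\,\frac{\|D_{I'}\|_p}{d_h}\,\langle w_p(D_{I'}),D_{I''}\rangle=\frac{S(H+1-h)}{4dH}\,\langle D_{I'},D_{I''}\rangle_p.$$
Its mean contribution to $\Theta_1$ is
$$\frac{2M^2H}{4M^2H^2}\cdot\frac{\|D_{I'}\|_p^2}{2d_h}\le\frac{\|D_{I'}\|_p^2}{16dH}.$$

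By the bound on one sample and (2), $\sum_t\|g_t\|_{p_t}^2\le8T+2M(T/n)^2\le6MT$. Lemma 3 now yields
$$\Omega\ge\frac S{8dH}\big(Z-6(H+1)MT\big)-\frac Z{16dH}\ge V\frac{Sd}{64H^2}-O(Sn).\tag{8}$$

The terms in $V$ cancel between (7) and (8). Since $A=O(M^4S^2H^3)$, we conclude that
$$R_T\le\frac{4S\nu H^2}\xi+\frac{Sd}{64H^2}+O(An)=O(M^4S^2H^9n).\qquad∎$$

### G. Proof of Lemma 4

An informed user always knows the current records. Step 2 establishes this, and any revision by another user prevents the success required in step 5. In particular, no sample is affected by a collision.

Sampling decisions are predictable. The samples of an estimate within one segment are therefore independent Bernoulli variables with a common mean $v$. Apply Chernoff's bound with $\mathrm{kl}(a,v)\ge(\sqrt a-\sqrt v)^2$. Any $k$ consecutive samples of the segment have a mean $\bar v$ with
$$|\sqrt{\bar v}-\sqrt v|\le\sqrt{\Lambda/k},\tag{9}$$
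except with probability $2e^{-\Lambda}$. We assume (9) for all estimates, segments and windows.

(a) After the first revision of an estimate in a segment, its later revisions there use only samples from that segment. By (9), the error $|\sqrt{\hat v}-\sqrt v|$ exceeds $3\sqrt{\Lambda/k}$ before such a revision and is at most $\sqrt{\Lambda/k}$ after it. Each revision thus divides the error by at least $3$, and requires an error above $T^{-1/2}$. There are $O(H)$ revisions per estimate and segment, which proves (a).

(b) For each estimate, cut time at its revisions and at the segment boundaries. This gives $O(\Upsilon H)$ pieces. Suppose that a piece has $k$ samples up to and including its last steady frame. The test with this $k$ caused no revision, so (9) gives $k(\sqrt{\hat v}-\sqrt v)^2\le25\Lambda$. Summing over pieces and estimates proves (b).

(c) Number the frames of a run $1,2,\dots$, and put $f_0=\lceil2\Lambda/W_j\rceil$ and $f_1=\lceil\Lambda/W_j\rceil$. For a frame $f\ge f_0$, choose $h$ with $f/2<2^h\le f$. The statement of step 2 with this $h$ is true. We exclude three kinds of event:

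- user $j$ fails to read a given bit in the $2^h$ frames ending with $f$;
- its polls of step 2 with these values of $h$ all fail in frames $f_0,\dots,f_0+f_1-1$;
- it is strong and informed in a given steady frame, but lacks the success required in step 5.

In each event, predictably chosen transmissions with total mean at least $\Lambda$ all have reward $0$. This has probability at most $e^{-\Lambda}$. Outside these events, a strong user is informed from frame $f_0+f_1-1$ to the end of the run. Since $f_0+f_1-2\le3\Lambda/W_j$, part (c) follows.

Counting all possible starting frames, we have excluded $O(T^4)$ events. Since $e^{-\Lambda}\le T^{-11}$, the lemma follows. ∎

### H. Proof of Theorem 2

A frame has $P=O(M^2S^2H)$ rounds outside its passes, and its length is $F=P+(S+1)m$. The condition $\Gamma\le B/C_0$ implies $m\ge C_0M^2SH$. Hence $Sm\le F\le3Sm$ and $\gamma S\le1$. Substituting the value of $m$ gives
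$$PT/F+\gamma ST+F\cdot MS\Upsilon H^2=O(\Gamma).\tag{10}$$

We analyze the policy without the stopping rule, on the event of Lemma 4. We count each transmission by its mean, which does not change expectations.

*Budget.* By (10) and Lemma 4(a), only $O(\Gamma)$ rounds lie outside the passes of steady frames.

For an informed user, $n_e=k_e+1\ge mp_e$. Moreover, $|\eta_e-\hat\eta_e|$ and $|\mu_e-\hat\mu_e|$ are at most $2\sqrt{\Delta_e}\le1/m+m\Delta_e$. In a pass of a steady frame, the user's mean spending per round is therefore at most
$$\langle p_j,\eta_j\rangle\le\beta'+1/m+\sum_in_e\Delta_e.$$

By Lemma 4(b) and (10), its total mean spending is at most $\beta'T+O(\Gamma)$. By the Azuma–Hoeffding inequality, the actual spending exceeds this by at most $\sqrt{\Lambda T}$, except with probability $e^{-2\Lambda}$. The implied constants do not depend on $C_1$. We fix $C_1$ so large that the total is at most $B-1$.

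The stopping rule then has no effect, except on an event of probability $O(1/T)$. That event adds $O(M)$ to the regret.

*Regret in a steady frame.* Let $\lambda_j\ge0$ be Lagrange multipliers for the cost constraints in (1). They exist because the program is strictly feasible. They satisfy $\lambda_j\langle p_j,\hat\eta_j\rangle=\lambda_j\beta'$ and
$$\sum_e(q_e-p_e)\big(\hat\mu_e-\lambda_j\hat\eta_e+\gamma/p_e\big)\le0\qquad\text{for all }q\in Q.\tag{11}$$
Taking $q$ equal to $p$ with row $j$ set to zero gives
$$\lambda_j\le\frac2\beta\big(\langle p_j,\hat\mu_j\rangle+\gamma S\big)\le\frac4\beta.\tag{12}$$

Now let $q$ be the Oracle's choice. Its feasibility and (11) give
$$\langle q,\mu\rangle\le\gamma MS+(\beta-\beta')\sum_j\lambda_j+\sum_j\psi_j,$$
where
$$\psi_j=\langle p_j,\hat\mu_j\rangle+\sum_iq_e\big(\mu_e-\hat\mu_e+\lambda_j(\hat\eta_e-\eta_e)-\gamma/p_e\big).$$

Suppose that user $j$ is informed. Each bracket in $\psi_j$ is at most
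$$\frac{10}\beta\sqrt{\Delta_e}-\frac\gamma{p_e}\le\frac{25p_e\Delta_e}{\beta^2\gamma}=O(n_e\Delta_e/\beta^2).$$
Also, $\langle p_j,\hat\mu_j\rangle\le\langle p_j,\mu_j\rangle+1/m+\sum_in_e\Delta_e$. The user earns at least $\langle p_j,\mu_j\rangle-S/m$ per round of a pass. Thus $\psi_j$ exceeds its earnings by at most $O(\gamma S+\beta^{-2}\sum_in_e\Delta_e)$.

Suppose that user $j$ is uninformed, so that $n_e=1$. By (12) and $\hat\mu_e\le2\mu_e+2\Delta_e$,
$$\psi_j\le\frac3\beta\Big(2\langle p_j,\mu_j\rangle+2\sum_i\Delta_e+\gamma S\Big)+\sum_iq_e(\mu_e-\gamma/p_e).$$
If the user is not strong, then $mp_e\mu_e\le k_e\mu_e+1\le2\Lambda$ on each of its links, that is, $p_e\mu_e\le\gamma$. The last sum is then nonpositive, and $\langle p_j,\mu_j\rangle\le\gamma S$. If the user is strong, the last sum and $\langle p_j,\mu_j\rangle$ are each at most $W_j$.

Altogether, the regret per round of a pass in a steady frame is at most
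$$O(\beta^{-2})\Big(\gamma MS+\frac{M\Gamma}T+\sum_en_e\Delta_e+\sum_{j\text{ strong, uninformed}}W_j\Big).$$
By Lemma 4, the last two terms sum to $O(M^2S\Upsilon H^2)$ over the steady frames. Multiplying by $F$ and using (10), these passes contribute $O(M\Gamma/\beta^2)$. The remaining $O(\Gamma)$ rounds cost at most $M$ each. Hence $R_T=O(M\Gamma/\beta^2)$. ∎
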